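# A Short Proof of the Performance Hierarchy for Distribution Corrected Decision Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

The Distribution Corrected Decision Transformer (DCDT) of Chen et al. reweights both its critic and its cloning loss by the optimal occupancy ratio. Its main guarantee is a hierarchy of five inequalities between the returns of DCDT and its partially corrected variants. In this paper, we derive four of them from a single comparison with the optimal policy, which shows more: every reweighted variant is itself optimal. The original argument for the fifth concerns values averaged over the data, and we prove that statement in one line. For the return from the initial distribution, the fifth inequality is false under realizability alone. We prove it for every policy class closed under statewise switching, including the unrestricted class. We also give a short proof of the accompanying critic bound under a weaker hypothesis.

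## 1 Introduction

Offline reinforcement learning (RL) seeks a good policy from a fixed dataset. The Decision Transformer (DT) [3] does so by imitating the data, and can therefore perform poorly when good actions are rare. One can add a value term to its loss (QDT, following [5]), reweight its samples (WDT), or do both (QWDT). DCDT [2] also reweights the training of the critic. Theorem 3.3 of [2] asserts that, with oracle weights and a policy class containing the optimal policy $\pi^*$, the expected returns satisfy

$$
\begin{gathered}
J(\pi_{DCDT})\ge J(\pi_{QWDT})\ge J(\pi_{QDT})\ge J(\pi_{DT}),\\
J(\pi_{DCDT})\ge J(\pi_{WDT})\ge J(\pi_{DT}).
\end{gathered}\tag{1}
$$

The only earlier argument we know is that of [2, Appendix D.2], which compares the methods in pairs. It draws on the closed-form solution of a Lagrangian dual, convexity of the KL divergence, and informal appeals to regularized MDP theory and policy iteration.

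None of these tools is needed, because *the two terms of a reweighted objective do not compete*. The policy $\pi^*$ has zero weighted cloning loss and also maximizes the value term. Every minimizer must therefore have zero weighted cloning loss, so it agrees with $\pi^*$ wherever $\pi^*$ goes. This paper makes three contributions:

- We show that DCDT, QWDT and WDT all attain the optimal return under realizability alone. This gives every inequality in (1) except $J(\pi_{QDT})\ge J(\pi_{DT})$.
- We settle that comparison between the two baselines. Its data-averaged form, which is what the argument in [2] arrives at, always holds. Its printed form has a two-state counterexample, and becomes true when the class is closed under switching.
- We obtain the critic bound [2, Theorem 3.1] from a one-sided recursion, without a contraction lemma for the Bellman optimality operator.

## 2 Preliminary

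### 2.1 Offline Reinforcement Learning

Consider a Markov decision process $(\mathcal S,\mathcal A,R,\mathcal T,\mu_0,\gamma)$ with bounded reward and $0<\gamma<1$. All sets and functions are taken to be measurable. As in the proofs of [2], policies are stationary and Markov, and losses are population losses. We write $\pi(s)$ for the action, or action distribution, at $s$. In the latter case $f(s,\pi(s))$ denotes an average.

Let $V^\pi$ and $Q^\pi$ be the value functions, and let $J(\pi)=\mathbb E_{s\sim\mu_0}V^\pi(s)$. Normalizing $J$ by $1-\gamma$ changes nothing below. Fix an optimal policy $\pi^*$ with value functions $V^*,Q^*$, so that

$$
V^\pi(s)\le V^*(s),\qquad Q^*(s,a)\le V^*(s)=Q^*(s,\pi^*(s))\qquad\text{for all }\pi,s,a. \tag{2}
$$

Its occupancy is

$$
d^*=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr\big((s_t,a_t)\in\cdot\mid\mu_0,\pi^*\big). \tag{3}
$$

The data have distribution $d^U$ and behavior policy $\pi^U$. The oracle weight is the density $w^*=d^*/d^U$, whose existence means that $d^*\ll d^U$. The state marginals $\rho^*,\rho^U$ of $d^*,d^U$ therefore satisfy $\mu_0\ll\rho^*\ll\rho^U$.

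### 2.2 Decision Transformer

For deterministic policies, including $\pi^*$, the two cloning losses are

$$
\begin{aligned}
\mathcal L_{DT}(\pi)&=\mathbb E_{d^U}\|\pi(s)-a\|^2,\\
\mathcal L_{WDT}(\pi)&=\mathbb E_{d^U}\big[w^*(s,a)\|\pi(s)-a\|^2\big]=\mathbb E_{\rho^*}\|\pi(s)-\pi^*(s)\|^2 .
\end{aligned}
$$

Parts of the argument in [2] replace squared error by KL divergence. The corresponding losses for stochastic policies are $\mathbb E_{\rho^U}D_{\rm KL}(\pi(s)\|\pi^U(s))$ and $\mathbb E_{\rho^*}D_{\rm KL}(\pi(s)\|\pi^*(s))$. We cover both versions by using only two properties they share:

- **(L1)** $\mathcal L_{DT}(\pi)=\mathbb E_{\rho^U}\,\ell(s,\pi(s))$ for some $\ell\ge0$.
- **(L2)** $\mathcal L_{WDT}(\pi)\ge0$, with equality exactly when $\pi=\pi^*$ holds $\rho^*$-almost everywhere.

The two value terms are

$$
G(\pi)=\mathbb E_{\rho^U}Q^\pi(s,\pi(s))=\mathbb E_{\rho^U}V^\pi(s),
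\qquad
G^*(\pi)=\mathbb E_{\rho^U}Q^*(s,\pi(s)).
$$

The second uses the ideal corrected critic, which [2, Appendix D.2] identifies with $Q^*$.

Fix a policy class $\Pi$ and $\eta>0$. Each policy below is an arbitrary minimizer of its objective over $\Pi$, with finite objective value. These are the definitions in [2, (37)–(41)], with the signs of that paper's main text.

| Policy | Objective |
|---|---|
| $\pi_{DT}$ | $\mathcal L_{DT}$ |
| $\pi_{QDT}$ | $\mathcal L_{DT}-\eta G$ |
| $\pi_{WDT}$ | $\mathcal L_{WDT}$ |
| $\pi_{QWDT}$ | $\mathcal L_{WDT}-\eta G$ |
| $\pi_{DCDT}$ | $\mathcal L_{WDT}-\eta G^*$ |

## 3 Methodology

We treat the critic first and then the policies. Our theorems carry the numbers of their counterparts in [2]. Their proofs are in Appendix C and are independent of each other.

### 3.1 Corrected Value Learning

Write $BQ(s,a)=R(s,a)+\gamma\mathbb E_{s'\sim\mathcal T(s,a)}\sup_{a'}Q(s',a')$, $\|f\|_{d^*}^2=\mathbb E_{d^*}f^2$, and $f^+=\max(f,0)$.

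**Theorem 3.1** (Weighted Q-iteration). *Let $Q_0,Q_1,\dots$ be bounded functions with $\|Q_{k+1}-BQ_k\|_{d^*}\le\epsilon$ for all $k$. Then*

$$
\limsup_{k\to\infty}\|(Q^*-Q_k)^+\|_{d^*}\le\frac{\epsilon}{1-\sqrt\gamma}.
$$

*In particular, the same bound holds for $\|Q_k-Q^*\|_{d^*}$ if, for all large $k$, $Q_k\le Q^*$ holds $d^*$-almost everywhere.*

**Remark 3.2.** The proof in [2] assumes $\max_aQ_k(s,a)\le V^*(s)$ at every state (Assumption D.1 there). This implies our last condition, because (2) gives $Q^*(s,a)=V^*(s)$ for $d^*$-almost every pair. Our condition leaves suboptimal actions and unvisited states unrestricted.

### 3.2 Corrected Policy Learning

Call $\Pi$ *closed under switching* if, for all $p,q\in\Pi$ and $E\subseteq\mathcal S$, it contains the policy equal to $p$ on $E$ and to $q$ elsewhere. Examples are all policies, all deterministic policies, and any class defined by a separate constraint at each state.

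**Theorem 3.3** (Performance hierarchy). *Suppose that $\pi^*\in\Pi$.*

*(a) $J(\pi_{DCDT})=J(\pi_{QWDT})=J(\pi_{WDT})=J(\pi^*)$.*

*(b) $\mathbb E_{\rho^U}V^{\pi_{QDT}}\ge\mathbb E_{\rho^U}V^{\pi_{DT}}$.*

*(c) If $\Pi$ is closed under switching, then $V^{\pi_{QDT}}\ge V^{\pi_{DT}}$ holds $\rho^U$-almost everywhere, and all of (1) holds.*

**Remark 3.4.** No return exceeds $J(\pi^*)$, so (a) gives the four inequalities of (1) that involve a reweighted method. In particular, DCDT is at least as good as every baseline. For the fifth inequality, the calculation in [2, (46)–(49)] ends at the data-averaged statement (b). It does not pass from $\rho^U$ to $\mu_0$. Part (c) supplies that step, and Example 4.1 shows that it requires a hypothesis beyond realizability.

## 4 Ablation Studies

We remove the hypotheses one at a time, using exact counterexamples.

**Example 4.1 (Without switching).** Take two states $x,y$. The process starts at $x$, and every transition leads to $y$. Let $\gamma=1/2$, $\mathcal A=[-1,1]$ and $R(s,a)=a$. The behavior policy plays $\pm1$ with equal probability, and $d^U$ is its occupancy. Then $\rho^U=(1/2,1/2)$, $\pi^*\equiv1$ and $w^*\le2$.

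A policy playing $u$ at $x$ and $v$ at $y$ has $V(y)=2v$, $J=V(x)=u+v$ and $G=(u+3v)/2$. Take $\eta=1/4$. Up to an additive constant,

$$
2(\mathcal L_{DT}-\eta G)=h(u)+h(v)-\frac{u+3v}{4},\qquad h(u)=u^2. \tag{4}
$$

Let $\Pi=\{(1,1),\,(0,0),\,(-\tfrac1{20},\tfrac1{40})\}$, which contains $\pi^*$. The respective values of (4) are $1$, $0$ and $-1/320$. Thus $\pi_{QDT}$ is the third policy, while $\pi_{DT}=(0,0)$, and

$$
J(\pi_{QDT})=-\tfrac1{40}<0=J(\pi_{DT}).
$$

The KL version fails too. Take $\mathcal A=\{-1,1\}$ and let $u,v$ be mean actions. Then $h$ in (4) becomes the divergence from the uniform distribution. We have $h(0)=0$, $h(1)=\log2$, and $0<h(u)\le u^2$ for $u\ne0$, the upper bound following from $\log z\le z-1$. Since $2\log2-1>0$, the minimizers are unchanged. Here $\pi_{DT}=\pi^U$, so assuming exact cloning does not repair the claim.

**Example 4.2 (Without a bound on overestimation).** Take one state and two actions $a,b$ with rewards $0,-1$. Then $d^*$ is concentrated on $a$, and $Q^*(a)=0$. Set $Q_k(a)=\gamma$ and $Q_k(b)=1$ for all $k$. We get $\|Q_{k+1}-BQ_k\|_{d^*}=0$, but $\|Q_k-Q^*\|_{d^*}=\gamma$. Hence Assumption D.1 of [2], which appears only in that paper's appendix, cannot simply be dropped.

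**Example 4.3 (Without oracle weights).** The remark following Theorem 3.3 of [2] specifies oracle weights. One step of its proof instead takes $\pi_{WDT}$ to have the occupancy maximizing

$$
\mathbb E_dR-\alpha_1D_{\rm KL}(d\|d^E)-\alpha_2D_{\rm KL}(d\|d^U),
$$

where $d^E$ describes a subset of the data with higher mean return. Under that reading, (1) is false.

Take one state, three actions with rewards $(1,0,1)$, and $\alpha_1=\alpha_2=2$. Let $d^U=(1,9,8)/18$ and $d^E=(4,1,0)/5$, whose mean rewards are $1/2$ and $4/5$. Up to a constant, the objective is $-4D_{\rm KL}(d\|\tilde d)$, where

$$
\tilde d\propto\sqrt{d^Ed^U}\,e^{R/4}\propto(2e^{1/4},3,0).
$$

Since $2e^{1/4}<3$, the maximizer $\tilde d$ has mean reward below $1/2$. It is therefore worse than the behavior policy.

## 5 Conclusion

With oracle weights, $\pi^*$ optimizes both terms of each reweighted objective at once. This accounts for every claim in the hierarchy about distribution correction. The remaining comparison, between the two uncorrected baselines, always holds on average over the data. It holds in expected return when the class permits switching, and can fail otherwise.

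## A Limitation and Future Work

Like the original analysis, ours concerns exact minimizers of population objectives over Markov policies. It does not model return-to-go tokens, sampling error or estimated weights. Since the three reweighted methods tie in this setting, an explanation of the empirical advantage of DCDT over WDT must go beyond it.

## B Related Work

### B.1 Occupancy Correction

The objectives and the hierarchy are due to Chen et al. [2]. Recovering a policy by cloning with its occupancy ratio is an established technique; see Ma et al. [8] and Zhan et al. [11]. Theorem 3.3(a) adds the observation that neither value term can pull a minimizer away from $\pi^*$ on the states it visits.

### B.2 Value Regularization and Policy Switching

Hu et al. [6, Proposition 1] prove statewise improvement for a KL-regularized update whose critic is fixed at the reference policy's value. A related statement appears in [5]. In Theorem 3.3(c), the critic varies with the policy being optimized, so the objective couples different states. We handle this with the policy switching inequality of Chang, Givan and Chong [1], which we reprove below. The comparison of minimizers in part (b) is the standard one from penalty methods.

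### B.3 Weighted Error Propagation

The ingredients of Theorem 3.1 are known. The one-sided recursion is half of the error propagation argument of Munos [9], and is used on its own by Kolomeytsev [7, Proposition B.1]. The factor $\sqrt\gamma$ in an occupancy norm appears, for policy evaluation, in Hallak et al. [4] and in van der Laan and Kallus [10]. It is also used in [2]. Our proof only combines these two ideas.

## C Missing Proofs for Theorems

### C.1 Proof of Theorem 3.1

*Proof.* Put $Pf(s,a)=\mathbb E_{s'\sim\mathcal T(s,a)}f(s',\pi^*(s'))$ and $e_k=(Q^*-Q_k)^+$. Since $Q^*=R+\gamma PQ^*$ and $BQ_k\ge R+\gamma PQ_k$,

$$
0\le e_{k+1}\le|BQ_k-Q_{k+1}|+\gamma Pe_k .
$$

Dropping the term $t=0$ from (3) gives $\gamma\mathbb E_{d^*}Pg\le\mathbb E_{d^*}g$ for $g\ge0$. Together with $(Pe_k)^2\le P(e_k^2)$, this yields $\|\gamma Pe_k\|_{d^*}^2\le\gamma\|e_k\|_{d^*}^2$. Hence $\|e_{k+1}\|_{d^*}\le\epsilon+\sqrt\gamma\,\|e_k\|_{d^*}$, and by induction

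$$
\|e_k\|_{d^*}\le\frac{\epsilon}{1-\sqrt\gamma}+\gamma^{k/2}\|e_0\|_{d^*}.\qquad\square
$$

### C.2 Proof of Theorem 3.3

*Proof of (a).* Let $q$ be any of the three policies. It minimizes $\mathcal L_{WDT}-\eta H$ for some $H\in\{0,G,G^*\}$, and $\pi^*$ maximizes $H$ by (2). Comparing $q$ with $\pi^*\in\Pi$, whose weighted loss is zero, gives

$$
0\le\mathcal L_{WDT}(q)\le\eta\big(H(q)-H(\pi^*)\big)\le0 .
$$

By (L2), $q=\pi^*$ outside a $\rho^*$-null set. By (3), a trajectory of $\pi^*$ almost surely never enters that set. The two policies therefore generate the same law of trajectories from $\mu_0$, so $J(q)=J(\pi^*)$. $\square$

*Proof of (b).* Write $p=\pi_{DT}$ and $q=\pi_{QDT}$. Their minimality gives

$$
0\le\mathcal L_{DT}(q)-\mathcal L_{DT}(p)\le\eta\big(G(q)-G(p)\big).\qquad\square
$$

*Proof of (c).* Keep $p,q$ as in (b). Let $\sigma$ follow $p$ on $E=\{s:V^p(s)>V^q(s)\}$ and $q$ elsewhere. Let $\bar\sigma$ make the opposite choices. Both belong to $\Pi$.

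Put $W=\max(V^p,V^q)$, and let $T^\pi f(s)=\mathbb E[R(s,a)+\gamma f(s')\mid s,\ a\sim\pi(s)]$ be the Bellman operator of $\pi$, which is monotone. On $E$ we have $T^\sigma W=T^pW\ge T^pV^p=W$. Off $E$ the same holds with $q$ in place of $p$. Iterating gives $V^\sigma=\lim_n(T^\sigma)^nW\ge W$. Therefore

$$
\begin{aligned}
\eta\,\mathbb E_{\rho^U}(V^p-V^q)^+
&\le\eta\big(G(\sigma)-G(q)\big) &&\text{since }V^\sigma\ge W\\
&\le\mathcal L_{DT}(\sigma)-\mathcal L_{DT}(q) &&\text{by minimality of }q\\
&=\mathcal L_{DT}(p)-\mathcal L_{DT}(\bar\sigma) &&\text{by (L1)}\\
&\le0 &&\text{by minimality of }p .
\end{aligned}
$$

Thus $V^q\ge V^p$ holds $\rho^U$-almost everywhere. Since $\mu_0\ll\rho^U$, we get $J(q)\ge J(p)$. Together with (a), this proves (1). $\square$
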